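\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Exact Regret Orders in Mat\'ern Gaussian Process Bandits:\\
Optimality for Every Noise Sequence, RKHS Norm,\\ and Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Gaussian process (GP) bandits with a Mat\'ern kernel of smoothness $\nu$ in dimension $d$, where the noise levels $\rho_t\ge0$ form an arbitrary deterministic sequence. Iwazaki and Takeno obtained regret bounds that are optimal up to logarithmic factors in three cases: no noise, stationary noise with a growing norm bound $B$, and the worst sequence with a given total variance. We determine the minimax high-probability regret up to constant factors for each individual sequence, and for every horizon $T$, norm bound $B$, and failure probability $\delta\le1/2$. Let $\eps_t$ be the largest $u\le B$ such that
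\[
\sum_{s\le t}\min\Big\{1,\frac{u^2}{\rho_s^2\ln(1/\delta)}\Big\}\le (B/u)^{d/\nu}.
\]
The optimal simple regret has order $\eps_T$. The optimal cumulative regret has order $\max_{t\le T}t\eps_t$, which can be of smaller order than $\sum_{t\le T}\eps_t$. For fixed $\delta$, one algorithm attains both orders on every sequence while seeing $\rho_t$ only after round $t$. The three earlier Mat\'ern bounds follow with no logarithmic factors and no restriction on the norm or the total variance.
\end{abstract}

\section{Introduction}
In the GP bandit problem \citep{srinivas}, a learner maximizes an unknown element of a reproducing kernel Hilbert space (RKHS) from sequential evaluations. The quality of these evaluations often changes during an experiment: some may be exact, and others nearly useless.

For stationary noise, phased elimination (PE) \citep{li} matches the lower bound of \citet{scarlett} up to logarithmic factors. \citet{it} sharpened the analysis of PE at small noise levels. For the Mat\'ern kernel, they proved cumulative regret $\tilde O(T^{(1-\nu/d)_+})$ without noise, the optimal power of $B$ when $B$ grows slowly enough, and a bound in terms of $V_T=\sum_{t\le T}\rho_t^2$ when $V_T=\Omega(1)$. Later work removed the logarithmic factors in the noiseless case, and in the stationary case for $\nu<2$. Between these two cases the gap can be polynomial, because $V_T$ does not measure how hard a given sequence is. For example, if $\nu=d$ and $\rho_t=1/t$, the bound in terms of $V_T$ is $\tilde O(T^{1/3})$, while we show that bounded regret is possible with high probability.

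This paper makes the following contributions, which Table~\ref{tab} compares with earlier bounds.
\begin{enumerate}
\item Section~\ref{sec:core} gives a version of PE whose uniform confidence bound costs no logarithmic factor in the number of actions, rounds, or phases (Lemma~\ref{lem:core}). We also show that its losses are summable over phases (Lemma~\ref{lem:sum}).
\item Section~\ref{sec:seq} contains the main result. For every noise sequence, it determines the minimax simple and cumulative regret at confidence $1-\delta$, up to constants that depend only on the kernel and the dimension (Theorems~\ref{thm:lower} and~\ref{thm:upper}). A learner that does not know the sequence in advance loses at most a factor $O(\ln(1/\delta))$, and only in cumulative regret.
\item Section~\ref{sec:budget} returns to the three settings of \citet{it}. There, a learner with no advance knowledge of the sequence is optimal up to constants jointly in $T$, $B$, $V_T$, and $\delta$ (Theorem~\ref{thm:budget}).
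\end{enumerate}

\subsection{Related Works}
For noiseless feedback, \citet{bull} found the optimal simple regret, and \citet{vakili} asked for the optimal cumulative regret. After \citet{it}, \citet{iwazaki} showed that GP-UCB is also nearly optimal. The estimates of \citet{vazquez} give the exact order for $\nu\ne d$, and \citet{liu} proved bounded regret for $\nu=d$. The noiseless case of our theorem is therefore known. Our proof of Lemma~\ref{lem:sum} uses a device from \citet[Lemma~7]{liu}: where the gap function is nearly polynomial, it remains large on a subcube of fixed relative volume.

For stationary noise, \citet{cai} included the dependence on $\delta$ in the lower bound. \citet{ma} obtained the exact order of the expected regret for $\nu<2$, with a gap of $\sqrt{\ln T}$ for $\nu\ge2$. Our lower bound uses the standard bump functions of \citet{bull} and \citet{cai}.

For non-stationary noise, bounds for linear bandits are usually stated through $V_T$ \citep{zhou}. The work closest to ours is \citet{zhao}. They bound the simple regret of linear bandits, up to logarithmic factors, through a truncated sum of inverse variances. Our $\eps_t$ is a nonparametric counterpart of their fixed-point equation. They treat neither kernels nor the optimal cumulative regret.

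Our algorithm draws on several known tools: local polynomial models \citep{lws}, barycentric spanners \citep{ak}, thresholding of multiscale coefficients \citep{dj}, and repeated testing of the coordinates that appear large \citep{haupt,malloy}.

\begin{table}[t]
\centering\small
\caption{Cumulative regret for the Mat\'ern kernel with $B$ and $\delta$ fixed, where $\kappa=\nu/(2\nu+d)$. The bound of \citet{ma} is in expectation. The notation $\tilde O$ hides logarithmic factors.}
\label{tab}
\begin{tabular}{c|c|c|c}
Noise & \citet{it} & Later work & \textbf{This paper}\\ \hline\hline
$\rho_t=0$ & $\tilde O(T^{(1-\nu/d)_+})$ & $\Theta(T^{(1-\nu/d)_+})$ & $\Theta(T^{(1-\nu/d)_+})$\\
 & & \citep[see][]{liu} & \\ \hline
$\rho_t=1$ & $\tilde O(T^{1-\kappa})$ & $\Theta(T^{1-\kappa})$ if $\nu<2$ & $\Theta(T^{1-\kappa})$\\
 & & \citep{ma} & for all $\nu$\\ \hline
Worst case & $\tilde O(V^\kappa T^{1-2\kappa}+T^{(1-\nu/d)_+})$ & -- & $\Theta(V^\kappa T^{1-2\kappa}+T^{(1-\nu/d)_+})$\\
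with $V_T\le V$ & for $V=\Omega(1)$ & & for $0\le V\le T^2$\\ \hline
$\rho_t=1/t$, $\nu=d$ & $\tilde O(T^{1/3})$ & -- & $\Theta(1)$\\ \hline
Any given sequence & through $V_T$ only & -- & $\Theta(\max_{t\le T}t\eps_t)$
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\paragraph{Problem Setting.}
The domain $\X\subset[0,1]^d$ is nonempty and compact, and may be finite or infinite. In round $t$, the learner selects $x_t\in\X$ and then receives $y_t=f(x_t)+\xi_t$ and the noise level $\rho_t$. Let $x^*$ maximize $f$ on $\X$, and put $\Delta(x)=f(x^*)-f(x)$. The cumulative and simple regrets are
\[
R_T=\sum_{t\le T}\Delta(x_t),\qquad r_T=\Delta(\hat x_T),
\]
where $\hat x_T$ is the point recommended after round $T$.

\paragraph{Regularity Assumptions.}
\begin{assumption}[Reward]\label{as:f}
The kernel $k$ is the Mat\'ern kernel with smoothness $\nu>0$, lengthscale $\ell$, and $k(x,x)=1$. The reward satisfies $\|f\|_{\mathcal H_k}\le B$ for a known $B>0$.
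\end{assumption}
\begin{assumption}[Noise]\label{as:noise}
The numbers $\rho_t\in[0,\infty)$ are deterministic. For all real $\lambda$, $\E[e^{\lambda\xi_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\rho_t^2/2}$, where $\mathcal F_{t-1}$ is the history up to and including the choice of $x_t$.
\end{assumption}
By \emph{Gaussian noise} we mean independent $\xi_t\sim\mathcal N(0,\rho_t^2)$. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $(d,\nu,\ell)$. Those without subscripts may change from line to line. We fix $\delta\in(0,1/2]$ and write
\[
L=\ln\frac1\delta,\qquad \kappa=\frac{\nu}{2\nu+d},\qquad \alpha=\frac{d(1-2\kappa)}2\in\Big(0,\frac d2\Big).
\]

\paragraph{Resolution.}
With the convention $1/0=\infty$, define
\begin{equation}\label{eq:res}
W_t(u)=\sum_{s\le t}\min\Big\{1,\frac{u^2}{L\rho_s^2}\Big\},\qquad
\eps_t=\max\big\{u\in(0,B]:W_t(u)\le(B/u)^{d/\nu}\big\},\qquad
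M_T=\max_{t\le T}t\eps_t.
\end{equation}
Since $W_t$ is continuous, nondecreasing, and at most $t$, the feasible values of $u$ form the interval $(0,\eps_t]$. Note that $\eps_1=B$. Informally, $W_t(u)$ counts the evaluations of accuracy $u$ that can be assembled from $t$ rounds, and $(B/u)^{d/\nu}$ counts the places where a peak of height $u$ can hide.

\paragraph{Local Polynomial Approximation.}
On $\mathbb R^d$, the Mat\'ern RKHS equals the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm. The RKHS on $\X$ consists of the restrictions, each with the smallest norm of an extension \citep[Chapter~10]{wendland}. We use the minimal extension to define $f$ and $\Delta$ on all of $\mathbb R^d$.

Let $\Q_i$ be the partition of $[0,1]^d$ into $K_i=2^{id}$ dyadic cubes of level $i$, taken half-open except at the outer boundary. Put $u_i=2^{-i\nu}$. Let $\cP$ be the space of polynomials of total degree at most $\lfloor\nu+d/2\rfloor$, let $D=\dim\cP$, and let $e_Q(f)=\inf_{P\in\cP}\sup_Q|f-P|$. The next two facts are standard, and Appendix~\ref{app:prelim} proves them.

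\begin{lemma}[Approximation]\label{lem:approx}
The numbers $b_i=u_i^{-1}\big(\sum_{Q\in\Q_i}e_Q(f)^2\big)^{1/2}$ satisfy $\sum_{i\ge0}b_i^2\le CB^2$.
\end{lemma}
\begin{lemma}[Interpolation]\label{lem:interp}
For each nonempty $A\subset[0,1]^d$, there are at most $D$ \emph{nodes} $z\in A$ and functions $\phi_z:A\to[-2,2]$ such that $I_Ag=\sum_zg(z)\phi_z$ satisfies
$\sup_A|g-I_Ag|\le(1+2D)\inf_{P\in\cP}\sup_A|g-P|$ for every bounded $g$.
\end{lemma}

\section{Uniform Confidence Bound by Sequential Testing}\label{sec:core}
This section presents the algorithm and the two lemmas behind all our upper bounds. We normalize $B=1$ by dividing $f$, $y_t$, and $\rho_t$ by $B$, which also divides $\eps_t$ by $B$. For the analysis, we continue the run forever with $\rho_t=0$ for $t>T$, so that every phase ends.

Phase $j=0,1,\dots$ has an active set $\X_j$, with $\X_0=\X$, and aims at accuracy $u_j$. Let $\Q_{i,j}$ be the set of cubes of $\Q_i$ that meet $\X_j$. Define
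\[
v_j=|\Q_{j,j}|/K_j,\qquad \Psi_0=1,\quad \Psi_j=\max\{v_j,2^{-\alpha}\Psi_{j-1}\},\qquad N_j=K_j\Psi_j .
\]
Thus $v_j$ is the active volume, and $\Psi_j$ is a majorant of it that cannot fall too quickly. The active sets will be nonempty and nested. Hence $v_j$ and $\Psi_j$ are nonincreasing, $v_0=1$, and
\begin{equation}\label{eq:psi}
\Psi_j\ge2^{-\alpha(j-i)}v_i\quad(i\le j),\qquad 1\le N_j\le K_j,\qquad N_{j+1}\ge2^{d-\alpha}N_j .
\end{equation}

\paragraph{Slots.}
The rounds of phase $j$ are grouped into consecutive \emph{slots}. A slot closes as soon as the sum of $\rho_t^{-2}$ over its rounds reaches $L/u_j^2$. A \emph{work} slot queries a single point throughout. It returns the mean of its observations with weights proportional to $\rho_t^{-2}$, or the exact value if some $\rho_t=0$. The error is sub-Gaussian with variance proxy at most $u_j^2/L$.

The remaining slots are \emph{idle}. They query points of $\X_j$ and discard the observations. A \emph{schedule} decides which slots are idle.

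\paragraph{Details.}
In phase $j$, set $I_0f=0$. For $i\ge1$, let $I_if$ equal $I_{\X_j\cap Q}f$ on $\X_j\cap Q$, for each $Q\in\Q_{i,j}$. For $0\le i\le j$ and $Q\in\Q_{i,j}$, the \emph{detail} of $Q$ is
\[
g_Q=(I_{i+1}f-I_if)|_{\X_j\cap Q},\qquad \|g_Q\|=\sup_{\X_j\cap Q}|g_Q| .
\]
It is linear in the values of $f$ at no more than $(2^d+1)D$ nodes, all in $\X_j\cap Q$. Extended by zero, the details add up to $I_{j+1}f$. Whenever a level $i$ and a phase $j$ appear together, we write $h=j-i+1$.

\begin{algorithm}[ht]
\caption{Sequential-testing phased elimination (ST-PE), phase $j$}\label{alg}
\begin{enumerate}
\item Set $\cS_{i,1}=\Q_{i,j}$ for $0\le i\le j$.
\item Run stages $r=1,\dots,j+1$. In stage $r$, \emph{test} every $Q\in\cS_{i,r}$, $0\le i\le j$, in a fixed order:
\begin{enumerate}
\item Give each node of $g_Q$ a total of $n_0rh^5$ new work slots, and average their outputs.
\item Substitute these averages for the values of $f$ in $g_Q$, obtaining $\hat g_Q$.
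\item Put $Q$ in $\cS_{i,r+1}$ if $\|\hat g_Q\|>\eta_h:=u_j/h^2$.
\end{enumerate}
\item Let $\hat f_j$ be the sum of the estimates $\hat g_Q$ made in stage $j+1$, each extended by zero.
\item Set $\X_{j+1}=\{x\in\X_j:\hat f_j(x)\ge\sup_{\X_j}\hat f_j-2C_0u_j\}$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg} describes one phase.\footnote{We choose the nodes measurably. To guarantee that this is possible, one may round the averages of the last stage to a fine grid. This leaves countably many possible active sets and increases $C_0$ by at most one.} We call a schedule \emph{admissible} if phase $j$ has at most $2N_j$ idle slots, and the rounds used by each test are determined, given $(\rho_t)$, when the test begins.

\begin{lemma}[Accuracy and duration of the phases]\label{lem:core}
Suppose Assumptions~\ref{as:f} and~\ref{as:noise} hold with $B=1$. There are constants $n_0,C_0,C_1,C_2,C$, depending only on $(d,\nu,\ell)$, with the following property. For any admissible schedule, there is an event $\cE$ with $\Pr(\cE)\ge1-\delta/2$ on which, for all $j$:
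\begin{enumerate}
\item $\sup_{\X_j}|\hat f_j-f|\le C_0u_j$, $x^*\in\X_j$, and $\Delta\le C_1u_j$ on $\X_j$.
\item Phase $j$ has at most $CN_j$ slots.
\item Every round $t$ of phase $j$ satisfies $u_j\le C_2\Psi_j^\kappa\eps_t$.
\end{enumerate}
If $\rho_t=0$ for all $t$, then $\Pr(\cE)=1$.
\end{lemma}

Let $H_{j,r}$ be the sum of the gaps of the points queried in the work slots of stage $r$ of phase $j$, counting each slot once. Put $H_j=\sum_rr^2H_{j,r}$.

\begin{lemma}[Summability over phases]\label{lem:sum}
On $\cE$, $\displaystyle\sum_{j\ge0}\frac{\Psi_j^{\kappa}H_j}{u_jN_j}\le C$.
\end{lemma}

\paragraph{Comparison with Existing Confidence Bounds.}
The squared confidence width of \citet{it} contains $\ln(|\X|(\ln T)/\delta)$, from a union bound over actions and phases. Lemma~\ref{lem:core} pays only for $\ln(1/\delta)$. The extra factor $\Psi_j^\kappa$ in statement~3 records that a phase ends sooner when little volume is active.

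\paragraph{Proof sketch.}
The full proofs are in Appendix~\ref{app:core}. They rest on two observations.
\begin{enumerate}
\item Dropping a small detail is harmless, so the union bound for the early stages needs to cover only the large details. By Lemma~\ref{lem:approx}, for each $h$ the number of large details is bounded \emph{over all phases together}. Small details rarely survive a test, so the later stages are cheap.
\item Where $\Delta$ is nearly polynomial, a gap comparable to $u_j$ causes a fixed fraction of the cube to be eliminated within a few phases. Hence $H_j/(u_jK_j)$ behaves like $v_j-v_{j+1}$. Concavity then gives $\sum_jv_j^{\kappa-1}(v_j-v_{j+1})\le1/\kappa$.
\end{enumerate}

\section{Arbitrary Non-Stationary Variance}\label{sec:seq}
We now show that the quantities in Eq.~\eqref{eq:res} determine the optimal regret of each noise sequence. The proofs are in Appendix~\ref{app:seq}.

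\paragraph{Lower bound.}
The following theorem covers randomized algorithms that know $T$, $B$, $\delta$, and the entire sequence $(\rho_t)$.

\begin{theorem}[Lower bound for every sequence]\label{thm:lower}
Let $\X=[0,1]^d$, and let the noise be Gaussian with any levels $\rho_t\ge0$. For every algorithm, some $f$ satisfying Assumption~\ref{as:f} has $\Pr(R_T\ge cM_T)>\delta$, and some such $f$ has $\Pr(r_T\ge c\eps_T)>\delta$.
\end{theorem}

\paragraph{Algorithm.}
Lemma~\ref{lem:sum} counts slots, whereas regret counts rounds. A long stretch of noisy rounds could fall on the rare work slot whose gap is large. We use idle slots to prevent this, in either of two ways.
\begin{itemize}
\item \textbf{Online schedule.} Before stage $r$ of phase $j$, insert a number of idle slots drawn uniformly from $\{0,\dots,\lfloor N_j/r^2\rfloor\}$, independently of the past. This needs neither $T$ nor any future noise level.
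\item \textbf{Planned schedule.} Suppose $\rho_1,\dots,\rho_T$ are known, and let
\begin{equation}\label{eq:tau}
\tau_j=C_2M_T\Psi_j^\kappa/u_j .
\end{equation}
Call a slot of phase $j$ \emph{long} if it contains more than $\tau_j/N_j$ of the first $T$ rounds. A slot is idle if it is long and the phase has had fewer than $N_j$ idle slots so far.
\end{itemize}
Both schedules are admissible, since $\sum_rr^{-2}<2$ and $N_j\ge1$. Under both, the idle rounds of phase $j$ cycle through a list containing one node of $g_Q$ for each $Q\in\Q_{j,j}$, advancing by one entry per idle round. The recommendation is $\hat x_T=x_T$.

\paragraph{Theoretical analysis.}
\begin{theorem}[Upper bound for every sequence]\label{thm:upper}
Suppose Assumptions~\ref{as:f} and~\ref{as:noise} hold, and fix any $T\ge1$. With probability at least $1-\delta$, ST-PE satisfies $\Delta(x_t)\le C\eps_t$ for all $t\le T$, and
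\[
R_T\le\begin{cases}CM_T&\text{under the planned schedule},\\
C\min\big\{LM_T,\ \sum_{t\le T}\eps_t\big\}&\text{under the online schedule}.\end{cases}
\]
\end{theorem}

On $[0,1]^d$, the best guarantees that can hold with probability $1-\delta$ are therefore
\[
R_T\asymp\max_{t\le T}t\eps_t\qquad\text{and}\qquad r_T\asymp\eps_T,
\]
with constants independent of $T$, $B$, $\delta$, and $(\rho_t)$. For fixed $\delta$, the online algorithm is within a constant factor of the best algorithm designed for the actual sequence.

\begin{corollary}[Polynomially decaying noise]\label{cor:poly}
Let $\X=[0,1]^d$ and $\rho_t^2=t^{-a}$, with $a\ge0$, $B$, and $\delta$ fixed. The optimal cumulative regret at confidence $1-\delta$ is $\Theta\big(T^{(1-\min\{\nu/d,\,(1+a)\kappa\})_+}\big)$, and online ST-PE attains it. It is bounded if and only if $\nu\ge d$ and $a\ge1+d/\nu$.
\end{corollary}

\paragraph{Discussion.}
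Every $a>1$ gives $V_T=\Theta(1)$, so a bound in terms of $V_T$ cannot tell these sequences apart. As another example, let the even rounds be exact and the odd rounds have $\rho_t=1$. Then $V_T$ is linear in $T$, but $W_t\ge\lfloor t/2\rfloor$, so the regret has the noiseless order.

The case $\nu=d$, $\rho_t=1/t$ shows why Lemma~\ref{lem:sum} is needed. Here $\eps_t\asymp1/t$, so adding the optimal bounds for single rounds gives $\ln T$, while $M_T$ is bounded. Together with the next result, the same case shows that the formula $M_T$ with fixed $\delta$ does not extend to expected regret.

\begin{proposition}[Expected regret]\label{prop:exp}
Let $\X=[0,1]^d$, and let the noise be Gaussian with $\rho_t>0$ for all $t$. Then the minimax value of $\E[R_T]$ tends to infinity with $T$, however fast $\rho_t$ decays.
\end{proposition}

\section{Noiseless Setting, RKHS Norm, and Total Variance}\label{sec:budget}
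In the three settings of \citet{it}, the online schedule is also optimal in $\delta$. The proof is in Appendix~\ref{app:budget}.

\begin{theorem}[Regret under a variance budget]\label{thm:budget}
Suppose Assumptions~\ref{as:f} and~\ref{as:noise} hold, and $V_T\le V$ for some $V\ge0$. With probability at least $1-\delta$, online ST-PE satisfies
\begin{align*}
R_T&\le C\min\big\{BT,\ BT^{(1-\nu/d)_+}+(BT)^{1-2\kappa}(LV)^\kappa\big\},\\
r_T&\le C\min\big\{B,\ BT^{-\nu/d}+B^{1-2\kappa}(LV/T^2)^\kappa\big\}.
\end{align*}
If $V=0$, these bounds hold with probability one. For $\X=[0,1]^d$ and Gaussian noise with $\rho_t^2=V/T$, both are optimal up to constants at confidence $1-\delta$.
\end{theorem}

\paragraph{Discussion.}
We compare with the Mat\'ern parts of the theorems of \citet{it}. The case $V=0$ removes the logarithmic factors from their Theorems~4.1 and~4.2. For $V=\Theta(T)$ and fixed $\delta$, the optimal cumulative regret has order
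\[
B+B^{\frac d{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\qquad\text{for all }1\le B\le T^{\nu/d}.
\]
Their Theorem~5.3 covers a smaller range of $B$, and they leave the rest open. For general $V$, we obtain their Theorems~6.3 and~6.4 without logarithmic factors, and without the conditions $V_T=\Omega(1)$ and $|\X|<\infty$.

\section{Conclusion}
We have determined the high-probability minimax regret of Mat\'ern bandits, up to constants, for every deterministic sequence of noise levels. The noiseless, stationary, and total-variance rates are special cases of one formula. Our results do not give exact orders for the squared exponential kernel or for expected regret, and we have not optimized constants or running time. We also do not know whether the online schedule's factor $\ln(1/\delta)$ in Theorem~\ref{thm:upper} can be removed.

\appendix
\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}
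\subsection{Proof of Lemma~\ref{lem:approx}}
\begin{proof}
Let $\sigma=\nu+d/2$ and $m=\lfloor\sigma\rfloor+1$. Write $f=\sum_{n\ge0}f_n$, where $f_0$ keeps the frequencies $|\omega|\le1$, and $f_n$ keeps $2^{n-1}<|\omega|\le2^n$. The series converges uniformly because $\sigma>d/2$. The numbers $a_n=2^{n\sigma}\|f_n\|_{L^2}$ satisfy $\sum_na_n^2\le CB^2$.

Rescaling the embedding $H^d((0,1)^d)\subset L^\infty$ gives, for smooth $g$ and $Q\in\Q_i$,
\[
\sup_Q|g|^2\le C2^{id}\sum_{|\beta|\le d}4^{-i|\beta|}\|\partial^\beta g\|_{L^2(Q)}^2 .
\]
If the frequencies of $g$ lie in $|\omega|\le2^i$, summing over $Q$ and using Plancherel's theorem yields
\begin{equation}\label{eq:band}
\Big(\sum_{Q\in\Q_i}\sup_Q|g|^2\Big)^{1/2}\le C2^{id/2}\|g\|_{L^2}.
\end{equation}
For $n>i$, approximate $f_n$ by zero and apply Eq.~\eqref{eq:band} at the finer level $n$. For $n\le i$, use a Taylor polynomial of degree $m-1$ on each cube, and apply Eq.~\eqref{eq:band} to the derivatives of order $m$. This gives
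\[
\Big(\sum_{Q\in\Q_i}e_Q(f_n)^2\Big)^{1/2}\le
\begin{cases}
C2^{nd/2}\|f_n\|_{L^2}=Cu_i2^{-(n-i)\nu}a_n,&n>i,\\
C2^{(n-i)m}2^{id/2}\|f_n\|_{L^2}=Cu_i2^{-(i-n)(m-\sigma)}a_n,&n\le i.
\end{cases}
\]
Since $e_Q$ is a seminorm, $b_i\le C\sum_n2^{-|i-n|\min\{\nu,m-\sigma\}}a_n$. Young's convolution inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:interp}}
\begin{proof}
Let $P_1,\dots,P_n$ be a basis of $\cP|_A$, so that $1\le n\le D$. The function $|\det[P_a(z_b)]_{a,b}|$ is bounded on $A^n$ and is not identically zero. Choose nodes at which it is at least half its supremum. Let $\phi_z(x)$ be the determinant with the node $z$ replaced by $x$, divided by the original determinant. Then $|\phi_z|\le2$, and Cramer's rule gives $I_AP=P$ on $A$ for $P\in\cP$. The bound follows from $g-I_Ag=(g-P)-I_A(g-P)$.
\end{proof}

\section{Proofs for Section~\ref{sec:core}}\label{app:core}
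Both proofs use the following inequality. For $i\le j$, the identity $\nu(1-2\kappa)=\kappa d$ gives
\begin{equation}\label{eq:min}
\min\{4^{(j-i)\nu},K_i\}\le4^{(j-i)\nu(1-2\kappa)}K_i^{2\kappa}=K_j^{2\kappa}=4^{-\alpha j}K_j .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:core}}
\begin{proof}
\textbf{A single test.}
Say that a test \emph{fails} if $\|\hat g_Q-g_Q\|>\eta_h/2$. Condition on the history at its start. Its rounds and their weights are then fixed, so the error at each node is sub-Gaussian with variance proxy at most $u_j^2/(Ln_0rh^5)$. By Lemma~\ref{lem:interp}, $\|\hat g_Q-g_Q\|$ is at most $4D$ times the largest absolute node error. The conditional probability of failure is therefore at most
\begin{equation}\label{eq:test}
2(2^d+1)D\exp\Big(-\frac{n_0Lrh}{128D^2}\Big)\le q^{rh},\qquad q:=c_0\delta .
\end{equation}
Here $c_0\le\min\{e^{-2},2^{-d-1},2^{-2\nu-1}\}$ is fixed below. Since $L\ge\ln2$, the inequality holds for an integer $n_0$ that depends only on $c_0$, $d$, and $D$.

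\medskip\noindent\textbf{Large details.}
Call $Q\in\Q_{i,j}$ \emph{large} in phase $j$ if $\|g_Q\|>\eta_h/2$. This is determined when the phase begins. For $i\ge1$, Lemma~\ref{lem:interp} gives $\|g_Q\|\le(2+4D)e_Q(f)$, because $e_{Q'}(f)\le e_Q(f)$ for $Q'\subset Q$. For $i=0$, we have $\|g_Q\|\le2D$ because $|f|\le1$.

Set $\beta_0=2D$ and $\beta_i=(2+4D)b_i$ for $i\ge1$. These numbers are deterministic, $\sum_i\beta_i^2\le C$ by Lemma~\ref{lem:approx}, and $\sum_{Q\in\Q_{i,j}}\|g_Q\|^2\le\beta_i^2u_i^2$. Hence
\begin{equation}\label{eq:large}
\#\{\text{large cubes in }\Q_{i,j}\}\le4\beta_i^2h^44^{(h-1)\nu}.
\end{equation}

\medskip\noindent\textbf{The event $\cE$.}
Let $m_Q=\sup_Q|\Delta|$ and $a_{Q,j}=\min\{1,m_Q/u_j\}$. Define $\cE$ by three conditions, required in every phase $j$:
\begin{itemize}
\item[(E1)] No test of a large cube fails.
\item[(E2)] No test of stage $j+1$ fails.
\item[(E3)] For all $i\le j$ and $r\le j+1$, and for both weights $w_Q=1$ and $w_Q=a_{Q,j}$,
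\[
\sum_{Q\in\cS_{i,r}}w_QZ_Q\le\frac12\sum_{Q\in\cS_{i,r}}w_Q+j+1,
\]
where $Z_Q$ is the indicator that the test of $Q$ in stage $r$ fails.
\end{itemize}
By Eqs.~\eqref{eq:test} and~\eqref{eq:large}, summing over $(i,h)$ in place of $(i,j)$, the probability that (E1) is violated is at most
\[
\sum_{i\ge0}\sum_{h\ge1}4\beta_i^2h^44^{(h-1)\nu}\sum_{r\ge1}q^{rh}
\le8q\sum_{i\ge0}\beta_i^2\sum_{h\ge1}h^42^{1-h}\le Cq .
\]
For (E2), the probability is at most $\sum_j2K_jq^{j+1}\le4q$.

For (E3), let $\lambda=\ln(1/q)\ge2$. Given the history at the start of a test, convexity and $w_Q\in[0,1]$ give
$\E[e^{\lambda w_QZ_Q}]\le1+qw_Q(e^\lambda-1)\le e^{w_Q}$.
Iterating over the tests of $\cS_{i,r}$ shows that $\exp(\lambda\sum w_QZ_Q-\sum w_Q)$ has mean at most one. By Markov's inequality, each inequality in (E3) is violated with probability at most $q^{j+1}$. The total is at most $\sum_j2(j+1)^2q^{j+1}\le Cq$.

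These constants do not depend on $c_0$, so a small $c_0$ gives $\Pr(\cE)\ge1-\delta/2$. Without noise no test fails, and $\Pr(\cE)=1$. We work on $\cE$ from now on.

\medskip\noindent\textbf{Statement 1.}
A detail tested in stage $j+1$ is estimated within $\eta_h/2$, by (E2). A detail dropped earlier is estimated by zero. Either its cube is not large, or (E1) applies to the test that dropped it. In both cases $\|g_Q\|\le3\eta_h/2$. Each point lies in one cube of each level, so on $\X_j$,
\[
|\hat f_j-f|\le|\hat f_j-I_{j+1}f|+|I_{j+1}f-f|\le\frac32u_j\sum_{h\ge1}h^{-2}+(1+2D)b_{j+1}u_{j+1}\le C_0u_j
\]
for a suitable $C_0\ge1$. By induction, the elimination rule keeps $x^*$, and every point it keeps has gap at most $4C_0u_j$. Since $\Delta\le2$ on $\X_0$, we may take $C_1=2^{\nu+2}C_0$.

\medskip\noindent\textbf{Statement 2.}
Fix either weight in (E3), and let $\Sigma_{i,r}=\sum_{Q\in\cS_{i,r}}w_Q$. A cube survives a test only if it is large or the test fails. Thus (E3) and Eq.~\eqref{eq:large} give
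\[
\Sigma_{i,r+1}\le\tfrac12\Sigma_{i,r}+C(j+1)^44^{(j-i)\nu}.
\]
We also have $\Sigma_{i,r}\le K_i$. Iterating, and then applying Eq.~\eqref{eq:min}, gives
$\Sigma_{i,r}\le2^{1-r}\Sigma_{i,1}+C(j+1)^44^{-\alpha j}K_j$.
Since $r,h\le j+1$, and any fixed power of $j+1$ is $O(2^{\alpha j})$,
\begin{equation}\label{eq:cost}
\sum_{i\le j}\sum_{r\le j+1}r^3h^5\Sigma_{i,r}\le C\sum_{i\le j}h^5\sum_{Q\in\Q_{i,j}}w_Q+C2^{-\alpha j}K_j .
\end{equation}
Take $w_Q=1$. The number of work slots is at most a constant times the left side. By Eq.~\eqref{eq:psi}, $|\Q_{i,j}|\le K_iv_i\le2^{-(d-\alpha)(j-i)}N_j$ and $2^{-\alpha j}K_j\le N_j$. The right side is therefore at most $CN_j$. The idle slots add at most $2N_j$.

\medskip\noindent\textbf{Statement 3.}
Let $t$ be a round of phase $j$, and put $u=u_j\Psi_j^{-\kappa}$. Then $u_j\le u\le1$, because $2^{-jd}\le\Psi_j\le1$ and $\kappa d\le\nu$. By statement~2 and Eq.~\eqref{eq:psi}, phases $0,\dots,j$ have at most $CN_j$ slots in total.

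In each such slot, the rounds before the last one satisfy $\sum\rho_s^{-2}<L/u_j^2$. The slot thus contributes at most $1+u^2/u_j^2\le2\Psi_j^{-2\kappa}$ to $W_t(u)$. Hence, for some $C\ge1$,
\[
W_t(u)\le CK_j\Psi_j^{1-2\kappa}=Cu^{-d/\nu}.
\]
With $C_2=C^{\nu/d}$, we get $W_t(u/C_2)\le W_t(u)\le(u/C_2)^{-d/\nu}$. Therefore $\eps_t\ge u/C_2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}
\begin{proof}
We first show that, for $i\le j$,
\begin{equation}\label{eq:geom}
\sum_{Q\in\Q_{i,j}}a_{Q,j}\le CK_i\sum_{l\ge1}2^{-l\nu}(v_i-v_{j+l})+C2^{-\alpha j}\sqrt{K_iK_j}.
\end{equation}

\noindent\textbf{Cubes with $m_Q\le8e_Q(f)$.}
By the Cauchy--Schwarz inequality, these cubes contribute at most
\[
\min\big\{K_i,\ 8\sqrt{K_i}\,b_iu_i/u_j\big\}\le C\sqrt{K_i\min\{K_i,4^{(j-i)\nu}\}} .
\]
By Eq.~\eqref{eq:min}, this is bounded by the last term of Eq.~\eqref{eq:geom}.

\medskip\noindent\textbf{Cubes with $m_Q>8e_Q(f)$.}
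Since $\cP$ contains the constants, some $P\in\cP$ satisfies $\sup_Q|\Delta-P|\le m_Q/8$. Equivalence of norms on $\cP$ and scaling give $\sup_Q|\nabla P|\le C2^i\sup_Q|P|$. So there are a constant integer $l_0\ge1$ and a cube $Q'\subset Q$ of level $i+l_0$ on which $|P|\ge\frac34\sup_Q|P|$. On $Q'$,
\[
|\Delta|\ge\big(\tfrac34\cdot\tfrac78-\tfrac18\big)m_Q\ge m_Q/2 .
\]
Let $l(Q)$ be the least $l\ge l_0$ with $C_1u_{j+l}<m_Q/2$. Then $a_{Q,j}\le C2^{-l(Q)\nu}$. This follows from $a_{Q,j}\le1$ if $l(Q)=l_0$, and from minimality otherwise.

Let $\Omega_n$ be the union of the cubes in $\Q_{n,n}$. These sets decrease with $n$ and have volume $v_n$. By statement~1 of Lemma~\ref{lem:core}, $Q'$ does not meet $\X_{j+l(Q)}$. Since $j+l(Q)\ge i+l_0$, it follows that $Q'\subset\Omega_i\setminus\Omega_{j+l(Q)}$. The cubes $Q'$ are disjoint and have volume $2^{-l_0d}/K_i$. Hence at most $2^{l_0d}K_i(v_i-v_{j+l})$ cubes have $l(Q)=l$, which proves Eq.~\eqref{eq:geom}.

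\medskip\noindent\textbf{Summation.}
Each node of $g_Q$ lies in $\X_j\cap Q$, so its gap is at most $C_1u_ja_{Q,j}$. Combining Eq.~\eqref{eq:cost} for $w_Q=a_{Q,j}$ with Eq.~\eqref{eq:geom} gives
\[
\frac{H_j}{u_jK_j}\le C\sum_{i\le j}h^52^{-(j-i)d}\sum_{l\ge1}2^{-l\nu}(v_i-v_{j+l})+C2^{-\alpha j}.
\]
We multiply by $\Psi_j^{\kappa-1}$ and sum over $j$. By Eq.~\eqref{eq:psi}, $\Psi_j^{\kappa-1}\le2^{\alpha(j-i)}v_i^{\kappa-1}$ and $2^{-\alpha j}\Psi_j^{\kappa-1}\le2^{-\alpha\kappa j}$. Writing $n=j-i$, we obtain
\[
\sum_j\frac{\Psi_j^\kappa H_j}{u_jN_j}\le C+C\sum_{n\ge0}\sum_{l\ge1}(n+1)^52^{-n(d-\alpha)-l\nu}\sum_{i\ge0}v_i^{\kappa-1}(v_i-v_{i+n+l}).
\]
Concavity gives $v_i^{\kappa-1}(v_i-v_{i+n+l})\le(v_i^\kappa-v_{i+n+l}^\kappa)/\kappa$. The innermost sum is thus at most $(n+l)/\kappa$ by telescoping, and the remaining series converges.
\end{proof}

\section{Proofs for Section~\ref{sec:seq}}\label{app:seq}
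\subsection{Proof of Theorem~\ref{thm:lower}}
We use a form of the usual change of measure that allows exact observations.

\begin{lemma}\label{lem:change}
Fix an algorithm and Gaussian noise, and let $\Pr_0,\Pr_1$ be the laws of the run under rewards $f_0,f_1$. Let $E$ be an event determined by the first $n$ rounds and the algorithm's random seed. Suppose that on $E$, $\sum_{s\le n}(f_1-f_0)^2(x_s)/\rho_s^2\le I$, with $0/0=0$. Then $\Pr_1(E)\ge e^{-I}\Pr_0(E)^2$.
\end{lemma}
\begin{proof}
Let $\theta_s=(f_1-f_0)(x_s)$ if the above sum, taken through round $s$, is at most $I$. Otherwise let $\theta_s=0$. This number is determined before $y_s$ is seen, and it vanishes if $\rho_s=0$. Let $\Pr'$ be the law of the run in which $y_s$ has conditional mean $f_0(x_s)+\theta_s$.

With the same noise and seed, the runs under $\Pr'$ and $\Pr_1$ agree until the sum exceeds $I$. If that happens, neither run lies in $E$. Hence $\Pr'(E)=\Pr_1(E)$. The density of $\Pr'$ with respect to $\Pr_0$ is
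\[
\Lambda=\exp\sum_{s\le n:\,\rho_s>0}\frac{2\theta_s(y_s-f_0(x_s))-\theta_s^2}{2\rho_s^2}.
\]
The variable $\Lambda^{-1}\exp(-\sum_s\theta_s^2/\rho_s^2)$ is the corresponding density for the shifts $-\theta_s$, so it has mean one under $\Pr_0$. Thus $\E_0[\Lambda^{-1}]\le e^I$. The Cauchy--Schwarz inequality gives $\Pr_0(E)^2\le\E_0[\Lambda\mathbf 1_E]\,\E_0[\Lambda^{-1}]\le e^I\Pr_1(E)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $n\le T$, and let $\eps=\eps_n$ and $J=\lceil8(B/\eps)^{1/\nu}\rceil\le9(B/\eps)^{1/\nu}$. Partition $[0,1]^d$ into $J^d$ equal cubes $Q$ with lower corners $x_Q$. Fix a smooth $\psi\ge0$ with compact support in $(0,1)^d$ and maximum one. Set $f_Q(x)=c_1\eps\,\psi(J(x-x_Q))$. Scaling the Sobolev norm gives $\|f_Q\|_{\mathcal H_k}\le Cc_1\eps J^\nu\le B$ for a small constant $c_1\le1/3$.

Let $w(Q)$ be the part of the sum $W_n(\eps)$ that comes from rounds with $x_s\in Q$. Let $E_Q$ be the event that $w(Q)<1$ and that at most $n/2$ of the first $n$ queries lie in $Q$. In any run, the first condition fails for at most $W_n(\eps)\le(B/\eps)^{d/\nu}\le J^d/8$ cubes. The second fails for at most one cube, and $1\le J^d/8$. Therefore, under the reward $f_0=0$, some $Q$ has $\Pr_0(E_Q)\ge3/4$.

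On $E_Q$, every term of $w(Q)$ is below one and so is not truncated. This gives $\sum_{s\le n}f_Q(x_s)^2/\rho_s^2\le c_1^2L\le L/9$. By Lemma~\ref{lem:change}, the probability of $E_Q$ under $f_Q$ is at least $\frac9{16}\delta^{1/9}$. This exceeds $\delta$, since $\delta^{8/9}\le2^{-8/9}<9/16$.

Under $f_Q$, the event $E_Q$ implies $R_T\ge c_1n\eps_n/2$. Choosing $n$ to maximize $n\eps_n$ proves the first claim. For the second, take $n=T$ and replace the second condition in $E_Q$ by $\hat x_T\notin Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
Let $B=1$, and define $\tau_j$ by Eq.~\eqref{eq:tau} under either schedule. The constant $C_2$ in Lemma~\ref{lem:core} does not depend on the schedule, so the planned schedule is well defined.

On $\cE$, a round $t\le T$ of phase $j$ satisfies $\Delta(x_t)\le C_1u_j\le C_1C_2\eps_t$. This proves the first claim and the bound $R_T\le C\sum_{t\le T}\eps_t$. Such a round also satisfies
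\begin{equation}\label{eq:time}
t\le M_T/\eps_t\le\tau_j .
\end{equation}
Hence phase $j$ contributes at most $C_1u_j\tau_j=C_1C_2M_T\Psi_j^\kappa$ to $R_T$. Moreover, Lemma~\ref{lem:sum} states that, on $\cE$,
\begin{equation}\label{eq:key}
\sum_j\tau_jH_j/N_j\le CM_T .
\end{equation}
Call phase $j$ \emph{regular} if it ends by round $T$ and $\Psi_j=v_j$. The next three bounds hold on $\cE$.

\medskip\noindent\textbf{Phases that are not regular.}
At most one phase starts by round $T$ and ends later, and it contributes at most $CM_T$. If $\Psi_j>v_j$, then $\Psi_j=2^{-\alpha}\Psi_{j-1}$. The $n$-th such phase therefore has $\Psi_j\le2^{-\alpha n}$. Together, these phases contribute at most $CM_T\sum_n2^{-\alpha\kappa n}\le CM_T$.

\medskip\noindent\textbf{Idle rounds of regular phases.}
The list of a regular phase has $K_jv_j=N_j$ entries. Each entry is queried in a work slot of stage~1. So the gaps of the entries sum to at most $H_j$, and Eq.~\eqref{eq:time} gives $N_j\le\tau_j$. The idle rounds start at most $\tau_j/N_j+1\le2\tau_j/N_j$ passes through the list. By Eq.~\eqref{eq:key}, their total regret is at most $CM_T$.

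\medskip\noindent\textbf{Work rounds, planned schedule.}
By Eq.~\eqref{eq:time}, phase $j$ has fewer than $N_j$ long slots, so all of them are idle. Each work slot thus contains at most $\tau_j/N_j$ of the first $T$ rounds. By Eq.~\eqref{eq:key}, the work rounds contribute at most $CM_T$. This completes the planned case.

\medskip\noindent\textbf{Work rounds, online schedule.}
Here we do not condition on $\cE$. Let $Y_{j,r}$ be the sum of $\min\{\Delta(x_t),C_1u_j\}$ over the work rounds $t\le\tau_j$ of stage $r$ in phase $j$. Then $0\le Y_{j,r}\le\bar Y:=C_1C_2M_T$.

Condition on the history $\mathcal G_{j,r}$ just before the number $U$ of idle slots for this stage is drawn. This history determines $\tau_j$, $N_j$, and the points $z_1,z_2,\dots$ of the work slots of the stage. Since $(\rho_t)$ is deterministic, it also determines how the future rounds split into slots with threshold $L/u_j^2$. A round in the $a$-th future slot belongs to the $b$-th work slot of the stage exactly when $U=a-b$. That event has probability at most $r^2/N_j$. Summing over $b$ and over $t\le\tau_j$ gives
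\[
\E[Y_{j,r}\mid\mathcal G_{j,r}]\le\mu_{j,r}:=\tau_jr^2H_{j,r}/N_j ,
\]
where $\mu_{j,r}$ is $\mathcal G_{j,r}$-measurable.

Since $e^x\le1+2x$ on $[0,1]$, we have $\E[e^{(Y_{j,r}-2\mu_{j,r})/\bar Y}\mid\mathcal G_{j,r}]\le1$. Iterate this over the stages of the phases $j<T$, which cover the first $T$ rounds, and apply Markov's inequality. With probability at least $1-\delta/2$,
\[
\sum_{j<T}\sum_rY_{j,r}\le2\sum_{j<T}\tau_jH_j/N_j+\bar Y\ln(2/\delta).
\]
On $\cE$, the left side bounds the regret of all work rounds up to $T$, by Eq.~\eqref{eq:time} and statement~1 of Lemma~\ref{lem:core}. The right side is then at most $CLM_T$, by Eq.~\eqref{eq:key} and $L\ge\ln2$. A union bound completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:poly}}
\begin{proof}
The terms of $W_t(u)$ are nondecreasing in $s$, and those with $s\ge t/2$ are at least $2^{-a}$ times the last one. So $W_t(u)\asymp\min\{t,u^2t^{1+a}\}$, with constants depending on $a$ and $\delta$. Equation~\eqref{eq:res} then gives $\eps_t\asymp\max\{t^{-\nu/d},t^{-(1+a)\kappa}\}$. Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}, and note that $1/\kappa=2+d/\nu$.
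\end{proof}

\subsection{Proof of Proposition~\ref{prop:exp}}
\begin{proof}
Choose smooth $\psi_1,\psi_2\ge0$ with disjoint supports in $\X$ and common maximum $\eta>0$. Take $\eta$ small enough that $f_0=\psi_1$ and $f_1=\psi_1+2\psi_2$ satisfy Assumption~\ref{as:f}. Fix $R>0$ and $n=\lceil2R/\eta\rceil$. Choose integers $0=t_0<\dots<t_n$ with
\[
t_{a+1}-t_a>4Re^{I_a}/\eta,\qquad I_a=4\eta^2\sum_{s\le t_a}\rho_s^{-2}.
\]
Let $T\ge t_n$, and suppose an algorithm has $\E[R_T]\le R$ under $f_0$. Its expected number of queries in $\{\psi_2>0\}$ is then at most $n/2$. So for some $a<n$, the event $E$ that no round in $(t_a,t_{a+1}]$ queries this set has $\Pr_0(E)\ge1/2$.

Lemma~\ref{lem:change}, applied to the first $t_{a+1}$ rounds, gives $\Pr_1(E)\ge e^{-I_a}/4$. Under $f_1$, the expected regret is therefore at least $\eta(t_{a+1}-t_a)e^{-I_a}/4>R$. Thus the minimax value is at least $R$ for all $T\ge t_n$.
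\end{proof}

\section{Proof for Section~\ref{sec:budget}}\label{app:budget}
\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Let $B=1$. The bounds $R_T\le2T$ and $r_T\le2$ always hold, so we consider the second entry of each minimum.

\medskip\noindent\textbf{Simple regret.}
For $t\le T$, the Cauchy--Schwarz inequality gives
\[
W_t(u)\ge\sum_{s\le t}\frac{u^2}{u^2+L\rho_s^2}\ge\frac{t^2u^2}{tu^2+LV}\ge\frac12\min\Big\{t,\frac{t^2u^2}{LV}\Big\}.
\]
Taking $u=\eps_t$ yields $\eps_t\le C\big(t^{-\nu/d}+(LV/t^2)^\kappa\big)$. This proves the bound on $r_T$ on the event $\cE$. It also gives
\begin{equation}\label{eq:MV}
M_T\le C\big(T^{(1-\nu/d)_+}+T^{1-2\kappa}(LV)^\kappa\big).
\end{equation}

\medskip\noindent\textbf{Cumulative regret.}
We work on $\cE$. Appendix~\ref{app:upper} bounds by $CM_T$ the regret of all rounds other than the work rounds of regular phases. In a regular phase $j$, the last rounds of the work slots contribute at most $H_j\le\tau_jH_j/N_j$. By Eq.~\eqref{eq:key}, these terms also sum to at most $CM_T$.

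Now consider a slot of such a phase with $n\ge1$ rounds before its last round. If their variance proxies $\rho_s^2$ sum to $V'$, then $n^2\le V'\sum\rho_s^{-2}\le V'L/u_j^2$. The phase has at most $CK_j$ slots. By the Cauchy--Schwarz inequality, it has at most $C\sqrt{K_jLV}/u_j$ rounds that do not close a slot. Over all regular phases, these rounds contribute at most
\[
C\sum_{j\ge0}\min\big\{T2^{-j\nu},\ 2^{jd/2}\sqrt{LV}\big\}\le CT^{1-2\kappa}(LV)^\kappa .
\]
For $V>0$, the last step sums the two geometric series on either side of $2^{j(\nu+d/2)}=T/\sqrt{LV}$. For $V=0$, both sides vanish. Together with Eq.~\eqref{eq:MV}, this proves the bound on $R_T$. We have used only the event $\cE$, which has probability one when $V=0$.

\medskip\noindent\textbf{Optimality.}
If $\rho_t^2=V/T$, then $W_T(u)=\min\{T,T^2u^2/(LV)\}$. Hence
\[
\eps_T=\min\big\{1,\max\{T^{-\nu/d},(LV/T^2)^\kappa\}\big\},\qquad M_T\ge\max\{1,T\eps_T\},
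\]
and Theorem~\ref{thm:lower} gives the matching lower bounds.
\end{proof}

\end{document}
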